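\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{On the Removal of State and Input Constraints\\ from Flat Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exactly linearized system inherits the constraints of the plant, so its new input is not really free. We ask when a smooth change of the flat output removes the constraints of a discrete-time system. Removal means that the strictly admissible trajectories correspond one-to-one to all bounded sequences, by formulas with finitely many shifts for each margin to the boundary. We assume that the constraints are open and strictly feasible, and that one flat output is valid along all admissible trajectories. If the constraints are convex in the shifts of this flat output, they can always be removed, and even causally. This covers all controllable linear systems with convex constraints. For each prescribed margin, the usual linearizing feedback can then be extended by finitely many stored values such that, after suitable initialization, the closed loop has a linear input-output behaviour and meets the constraints for arbitrary input sequences. For a bounded convex set and a relative margin $\varepsilon$, $O(\log(1/\varepsilon))$ forward- and backward-shifts suffice, and this order is optimal. For a contractive set, backward-shifts alone suffice. For nonconvex constraints we prove that a removal, not necessarily causal, exists if and only if the strictly admissible trajectories can be shrunk to an equilibrium by shift-invariant flows. This includes every system that is flat around an equilibrium, with sufficiently small convex constraints of a fixed shape.
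\end{abstract}

\section{Introduction}

Flatness, as introduced by \citet{FLMR95,FLMR99}, identifies the trajectories of a control system with those of a flat output, which obey no equation. For discrete-time systems, the most general version of this concept lets the flat output depend on both forward- and backward-shifts of the system variables, see \citet{GM20} and \citet{DKS22}. Every such system can be exactly linearized. \citet{KDGS24} determined which forward-shifts of a given flat output can serve as the new input, constructed linearizing feedbacks that use stored past values, and derived tracking controllers from them. This line of work has recently been continued by \citet{SKS26a,SKS26b}.

The criterion of \citet{KDGS24} for a new input is that the system must be able to realize arbitrary sequences of it, whatever has happened before. Otherwise a controller for the linearized system may ask for something impossible. They study this criterion locally, where it is a condition on differentials. For a plant with bounded actuators or a bounded workspace, however, the new input is restricted by inequalities which couple consecutive time steps. The practical effect can be seen in the gantry crane study of \citet{SKS26b}, where fast error dynamics demand large inputs. We therefore take the criterion literally and allow the flat output to change. Is there a flat output for which every sequence respects the constraints, and which still describes the admissible trajectories one-to-one?

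The known ways of treating constraints do not provide this. Inner approximations in flat coordinates \citep{FAM01} and predictive control of the linearized system \citep{KH98} keep the inequalities and solve an optimization problem. Slack variables \citep{JL69,JNJ25} and saturation functions \citep{GZ08,GP09} are closest to our aim. They turn certain constraints of continuous-time systems into new unconstrained dynamics, but these dynamics are nonlinear and their linearization degenerates at the boundary. Reference governors \citep{GDK17} enforce constraints for arbitrary commands, but they are not designed to be invertible, and the closed loop is no longer linear when they intervene. In continuous time the question in fact has a negative answer whenever the constraints bound the velocity of the state, see Remark~\ref{rem:continuous}.

The aim of this paper is to show that the answer in discrete time is largely positive. We assume that the constraints are open and strictly feasible, and that a flat output is given which is valid along all admissible trajectories. The number of shifts in the new flat output is allowed to depend on the margin that a trajectory keeps to the boundary, which is unavoidable in general. Theorem~\ref{thm:general} gives a necessary and sufficient condition for the removal of arbitrary constraints. Theorem~\ref{thm:convex} shows that constraints which are convex in the flat coordinates can always be removed causally, however many there are. Theorem~\ref{thm:log} and Example~\ref{exa:lower} determine the optimal worst-case number of shifts for bounded convex sets. Theorem~\ref{thm:feedback} turns the causal result into a tracking control with exactly linear error dynamics and guaranteed constraint satisfaction. To our knowledge, the removal of convex constraints by a flat output is new even for linear single-input systems.

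The main tool is a construction of maps which are invertible with finitely many shifts and follow a prescribed vector field. It conditions each move on information that the move leaves unchanged. This principle is borrowed from marker automorphisms of shift spaces \citep{Hed69,BLR88}, from conserved-landscape cellular automata \citep{TM90}, and from coupling layers \citep{DKB14}, whose approximation power in finite dimensions was established by \citet{Tes20}. Here the unchanged information is a staircase quantization of the sequence, taken on shifted grids as in \citet{Kol57}. The resulting maps are smooth, but in general not analytic.

The paper is organized as follows. Sections~\ref{sec:notation} and~\ref{sec:flatness} fix the notation and state the problem. Section~\ref{sec:linearization} treats first the general case and then convex constraints. Section~\ref{sec:tracking} constructs the feedback and the tracking control, and Section~\ref{sec:examples} applies the results to a double integrator and to rotorcraft models.

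\section{Notation}\label{sec:notation}

We consider sequences $v=(v(k))_{k\in\Z}$ in $\R^m$. As in \citet{KDGS24}, shifts are written as subscripts in brackets:
\[
v_{[\alpha]}(k)=v(k+\alpha),\qquad v_{[\alpha,\beta]}(k)=(v(k+\alpha),\ldots,v(k+\beta)).
\]
A multi-index $R=(r^1,\ldots,r^m)$ shifts each component by its own amount, and $\#R=\sum_jr^j$. We write $|\cdot|$ for the maximum norm, $\|v\|=\sup_k|v(k)|$, and $s_+=\max(s,0)$. The space of bounded sequences is $\cB$, and $\cB_M=\{v:\|v\|\le M\}$. Each $\cB_M$ is compact in the product topology. The notation $K\Subset\Omega$ means that $K$ is a compact subset of $\Omega$, and $K_\mu$ is the closed $\mu$-neighborhood of $K$.

A \emph{block map of range $L$} is a map of the form
\[
T(v)(k)=\tau(v_{[-L,L]}(k)),
\]
where $\tau$ is defined on all of $(\R^m)^{2L+1}$. It is called continuous, smooth or polynomial if $\tau$ is, and \emph{causal} if $\tau$ depends only on $v_{[-L,0]}$. A continuous block map is bounded and uniformly continuous on bounded sets with respect to $\|\cdot\|$.

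A \emph{flat transformation of range $L$} is a bijection $T$ of $(\R^m)^\Z$ such that $T$ and $T^{-1}$ are smooth block maps of range $L$. It is causal if both are causal. Flat transformations form a group, and ranges add under composition. A diffeomorphism of $\R$, applied to every component at every time step, is a flat transformation of range $0$, which we call \emph{pointwise}.

\section{Discrete-time systems, flatness and constraints}\label{sec:flatness}

We consider a system
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad (x,u)\in\cC,
\end{equation}
with a smooth map $f$ and an open constraint set $\cC\subset\R^n\times\R^m$. Trajectories are defined for all $k\in\Z$. A trajectory is \emph{admissible} if it stays in $\cC$, and \emph{strictly admissible} if it stays in a compact subset of $\cC$.

Following \citet{DKS22}, a flat output $y$ is an $m$-tuple of smooth functions of finitely many forward- and backward-shifts of the system variables, such that a smooth parameterization $(x,u)=F(y_{[0,R]})$ identifies the trajectories with the sequences $y$. The system is flat around an equilibrium if this identification holds between the trajectories near the equilibrium and the sequences near the corresponding constant one. The standard exact linearization introduces $v=y_{[R]}$ as the new input. Since $v$ and $y$ differ only by shifts, we work with $v$ and write
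\begin{equation}\label{eq:param}
(x,u)=F(v_{[-R,0]}).
\end{equation}

\begin{ass}\label{ass}
There are an integer $r\ge\max_jr^j$ and an open set $\Omega\subset(\R^m)^{r+1}$, on which $F$ is smooth, such that \eqref{eq:param} maps the sequences with
\begin{equation}\label{eq:constraint}
v_{[-r,0]}(k)\in\Omega\quad\text{for all }k\in\Z
\end{equation}
bijectively onto the admissible trajectories. The inverse is given by the flat output. At least one trajectory is strictly admissible.
\end{ass}

This assumption is in force throughout. For a controllable linear system, the Brunovsky normal form gives a linear $F$, and we can take $\Omega=F^{-1}(\cC)$. This set is convex if $\cC$ is convex. Systems which are only flat around an equilibrium are treated in Corollary~\ref{cor:cases}.

We call $v_{[-r,0]}(k)$ the \emph{window} of $v$ at time $k$. Let $\cS(K)$ be the set of sequences with all windows in $K$, and let
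\[
\cS=\bigcup_{K\Subset\Omega}\cS(K).
\]
This is an open subset of $\cB$. A set of sequences is called \emph{inner} if it lies in $\cS(K)$ for some $K\Subset\Omega$, that is, if its elements keep a common margin.

A shift-invariant set of solutions of \eqref{eq:constraint} which is compact in the product topology is inner, since its windows at time $0$ form a compact subset of $\Omega$. This applies to the sequences $v$ of all trajectories in a given compact subset of $\cC$. Conversely, $F$ maps the windows of the compact set $\cS(K)$ to a compact subset of $\cC$. Hence $\cS$ corresponds exactly to the strictly admissible trajectories.

\begin{defn}\label{def:removable}
The constraints are \emph{removable} if there is a bijection $\Phi:\cS\to\cB$ such that $\Phi$ agrees with a smooth block map on every inner set, and $\Phi^{-1}$ agrees with a smooth block map on every bounded set. They are \emph{causally removable} if all these block maps can be chosen causal.
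\end{defn}

In this case $w=\Phi(v)$ is, on every inner set and up to a backward-shift, a flat output. No trajectory with a positive margin is lost, and $w$ is subject to no constraint.

\section{Exact linearization under constraints}\label{sec:linearization}

The difficulty is already present in the simplest systems.

\begin{example}\label{exa:intro}
Consider
\begin{equation}\label{eq:intro}
x^+=\tfrac12x+u,\qquad |x|<2,\quad|u|<1,
\end{equation}
with the flat output $y=x$. Then $x=v_{[-1]}$ and $u=v-\frac12v_{[-1]}$, and we can take
\[
\Omega=\{(a_0,a_1):|a_1|<2,\ |a_1-\tfrac12a_0|<1\}.
\]
The substitution $v=2\tanh(w)$ defines a flat output, but ignores the input constraint. The substitution $u=\tanh(w)$ identifies the strictly admissible trajectories with the bounded sequences $w$. However, $x=\sum_{i\ge1}2^{1-i}\tanh(w_{[-i]})$ then depends on the entire past, so $w$ is not a flat output.
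\end{example}

We thus need maps which couple different time steps and involve finitely many shifts in both directions.

\subsection{Construction of flat transformations}

A map $v\mapsto v+U(v)$ usually has no inverse of finite range, even if the block map $U$ is small and linear. The following lemma shows that a small modification has one.

\begin{lem}\label{lem:stair}
Let $U$ be a continuous block map of range $L$ with $\|U(v)\|\le d$ for all $v$, and let $\eta\ge10d>0$. There is a flat transformation $T$ of range $2L$, which is causal if $U$ is causal, such that for all $v$:
\begin{enumerate}
\item[i)] $\|T(v)-v\|\le2d$ and $\|T^{-1}(v)-v\|\le2d$.
\item[ii)] $\displaystyle\|T(v)-v-U(v)\|\le\sup_{\|v'-v\|\le2\eta}\|U(v')-U(v)\|+5d^2/\eta$.
\item[iii)] If $U(v')(k)=0$ whenever $\|v'-v\|\le3\eta$, then $T(v)(k)=T^{-1}(v)(k)=v(k)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose a smooth $\eta$-periodic function $\beta_1:\R\to[0,1]$ which is $0$ on $[-\eta/8,\eta/8]$, is $1$ on $[3\eta/8,5\eta/8]$, and satisfies $|\beta_1'|\le5/\eta$. Put $\beta_2=1-\beta_1$. For each $i\in\{1,2\}$, the function $\beta_i$ vanishes outside the interiors of the pairwise disjoint intervals $J_{i,l}$, $l\in\Z$, where
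\[
J_{1,l}=l\eta+[\eta/8,7\eta/8],\qquad J_{2,l}=l\eta+[-3\eta/8,3\eta/8].
\]
Let $q_i:\R\to\R$ be a smooth nondecreasing function whose value on each $J_{i,l}$ is the midpoint of $J_{i,l}$. Then $|q_i(s)-s|\le\eta$.

For $|c|\le d$, the function $p_{i,c}(s)=s+c\beta_i(s)$ has derivative at least $1/2$. It is therefore a diffeomorphism of $\R$, and $p_{i,c}^{-1}(s)$ is smooth in $(c,s)$. It fixes all points outside the interiors of the $J_{i,l}$, so it maps each $J_{i,l}$ onto itself. Consequently,
\begin{equation}\label{eq:invariant}
q_i\circ p_{i,c}=q_i.
\end{equation}

Convolve the function defining $U$ with a smooth probability density supported in the ball of radius $\eta/2$. This gives a smooth block map $\tilde U$ with the same range and bound, which is causal if $U$ is. Define
\[
T_i(v)=v+\beta_i(v)\,\tilde U(q_i(v)),
\]
where $\beta_i$, $q_i$ and the product act on each component at each time step. By \eqref{eq:invariant} we have $q_i(T_i(v))=q_i(v)$. Hence, for every $\bar v$, the equation $T_i(v)=\bar v$ has exactly one solution, namely
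\[
v^j(k)=p_{i,c}^{-1}(\bar v^j(k))\qquad\text{with }c=\tilde U(q_i(\bar v))^j(k).
\]
Thus $T_i$ is a flat transformation of range $L$, and it is causal if $U$ is.

Let $T=T_2\circ T_1$. Each $T_i$ moves a sequence by at most $d$, which proves i). With $\hat v=T_1(v)$, $c_1=\tilde U(q_1(v))$ and $c_2=\tilde U(q_2(\hat v))$ we have
\[
T(v)-v-U(v)=\beta_1(v)(c_1-U(v))+\beta_2(v)(c_2-U(v))+(\beta_2(\hat v)-\beta_2(v))c_2.
\]
Each $c_i(k)$ is an average of values $U(v')(k)$ with $\|v'-v\|\le d+\eta+\eta/2\le2\eta$, and the last term has norm at most $5d^2/\eta$. This proves ii). It also shows that $T(v)(k)=v(k)$ if $U(\cdot)(k)$ vanishes on the $2\eta$-ball around $v$. Applying this to $v$ and to $T^{-1}(v)$, which is within $\eta$ of $v$, proves iii).
\end{proof}

\subsection{Removal of the constraints in the general case}

A \emph{deformation field} is a map $V:[0,1]\times\cS\to\cB$ which commutes with the shift and has two regularity properties on every set $[0,1]\times\cS(K)$ with $K\Subset\Omega$. It is continuous in the product topology, and it is Lipschitz in $v$ with respect to $\|\cdot\|$, uniformly in $t$. It may depend on infinitely many shifts. The differential equation
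\begin{equation}\label{eq:flow}
\tfrac{\mathrm d}{\mathrm dt}v_t=V(t,v_t)
\end{equation}
in $\cB$ deforms entire trajectories. Its parameter $t$ is unrelated to the time $k$.

\begin{defn}
The set $\cS$ is \emph{shrinkable} if it contains a constant sequence $v^*$ with the following property. For every $K\Subset\Omega$ and $\rho>0$ there is a deformation field such that the solutions of \eqref{eq:flow} with $v_0\in\cS(K)$ exist on $[0,1]$, stay in a common inner set, and satisfy $\|v_1-v^*\|\le\rho$.
\end{defn}

\begin{thm}\label{thm:general}
Under Assumption~\ref{ass}, the following statements are equivalent:
\begin{enumerate}
\item[i)] The constraints are removable.
\item[ii)] The set $\cS$ is shrinkable.
\item[iii)] For every inner set $\cA$ and every bounded set $\cW\subset\cB$ there is a flat transformation $S$ such that $S$ is the identity on $\cA$ and $S(\cW)$ is inner.
\end{enumerate}
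In this case, $\Phi$ can be chosen to be the identity on any given inner set. If the transformations in iii) can be chosen causal, the constraints are causally removable.
\end{thm}

\begin{proof}
\emph{i) implies ii).} Let $\Psi=\Phi^{-1}$, $v^*=\Psi(0)$, and $V(t,v)=-c\,\mathrm D\Psi(\Phi(v))\Phi(v)$ with $c>0$. Given $K\Subset\Omega$, choose $M$ with $\Phi(\cS(K))\subset\cB_M$. Since $\Psi$ agrees with a smooth block map on $\cB_{M+1}$, the field $V$ agrees with one on $\cS(K)$. So $V$ is a deformation field. Its solutions $v_t=\Psi(\exp(-ct)\Phi(v_0))$ with $v_0\in\cS(K)$ stay in $\Psi(\cB_M)$. This set is shift-invariant and compact in the product topology, and hence inner. For large $c$, all these solutions end within $\rho$ of $v^*$.

\emph{ii) implies iii).} After a translation we have $v^*=0$. Fix $\rho>0$ such that $\cB_{3\rho}$ is inner, and let $\cA\subset\cS(K)$ with $K\Subset\Omega$. We construct a flat transformation $G$ such that
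\begin{equation}\label{eq:G}
G(\cS(K))\subset\cB_{2\rho}\qquad\text{and}\qquad G^{-1}(\cB_{3\rho})\text{ is inner}.
\end{equation}
This suffices. Indeed, there is a pointwise transformation $P$ which is the identity on $\cB_{2\rho}$ and maps the bounded set $G(\cW)$ into $\cB_{3\rho}$. Then $S=G^{-1}\circ P\circ G$ satisfies iii).

Let $V$ be a deformation field whose solutions from $\cS(K)$ stay in $\cS(K')$, $K'\Subset\Omega$, and end in $\cB_\rho$. Choose $0<\mu\le\rho$ with $K'_{3\mu}\subset\Omega$. Let $\Lambda$ be a Lipschitz constant of $V$ on $\cS(K'_\mu)$, and put $\theta=\mu\exp(-\Lambda)/4$. By Lemma~\ref{lem:SW} in the appendix, $V$ is approximated within $\theta$ on $[0,1]\times\cS(K'_\mu)$ by a polynomial family of block maps.

We modify this family without changing it on $\cS(K'_\mu)$. First we truncate its components at a large level $b>0$. Then we multiply its value at time $k$ by
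\begin{equation}\label{eq:cutoff}
\prod_{l=0}^r\chi(v_{[-r,0]}(k+l)),
\end{equation}
where $\chi$ is continuous, takes values in $[0,1]$, equals $1$ on $K'_\mu$, and vanishes outside $K'_{2\mu}$. Call the result $W_t$.

Choose $0<\eta\le\mu/4$ such that $\|W_t(v')-W_t(v)\|\le\theta$ for all $t$, all $v\in\cS(K'_\mu)$ and all $v'$ with $\|v'-v\|\le2\eta$. Then choose $h=1/N$, with an integer $N$, so small that
\[
10hb\le\eta,\qquad 5hb^2/\eta\le\theta,\qquad \|v_{t+h}-v_t-hV(t,v_t)\|\le\theta h
\]
for all solutions from $\cS(K)$. The last requirement can be met because $V$ is bounded and uniformly continuous on $[0,1]\times\cS(K')$, again by Lemma~\ref{lem:SW}. Lemma~\ref{lem:stair} with $U=hW_{ih}$ gives flat transformations $G_0,\ldots,G_{N-1}$ with
\[
\|G_i(v)-v-hV(ih,v)\|\le3\theta h\qquad\text{for }v\in\cS(K'_\mu).
\]
Put $G=G_{N-1}\circ\cdots\circ G_0$. For $v_0\in\cS(K)$, let $e_i$ be the distance between $G_{i-1}\circ\cdots\circ G_0(v_0)$ and $v_{ih}$, so that $e_0=0$. As long as $e_i\le\mu$, we have $e_{i+1}\le(1+\Lambda h)e_i+4\theta h$. By induction, $e_i\le4\theta ih\exp(\Lambda ih)\le\mu$ for all $i\le N$. This proves the first part of \eqref{eq:G}.

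For the second part, consider the window of an arbitrary sequence $v$ at time $k$. If it lies in $K'_{2\mu+3\eta}$, then $G_i^{-1}$ moves it by at most $2hb\le\eta$, so it stays in $K'_{3\mu}$. Otherwise, \eqref{eq:cutoff} forces $W_t(v')$ to vanish at the times $k-r,\ldots,k$ for all $v'$ within $3\eta$ of $v$. By Lemma~\ref{lem:stair}~iii), $G_i^{-1}$ then leaves the window unchanged. Hence $G^{-1}$ maps $\cS(K'')$ into itself whenever $K''\supset K'_{3\mu}$. In particular, it maps inner sets to inner sets.

\emph{iii) implies i).} We use an exhaustion argument in the manner of \citet{Bro61}. Let $\cA_1\subset\cA_2\subset\cdots$ be inner sets such that every inner set lies in one of them. The set $\cA_1$ can be prescribed. Starting with $\Psi_0=\mathrm{id}$, we define flat transformations
\begin{equation}\label{eq:telescope}
\Psi_i=S_i\circ\Psi_{i-1},\qquad i\ge1,
\end{equation}
such that $\Psi_i(\cB_i)$ is inner. By iii), we can choose $S_i$ to map $\Psi_{i-1}(\cB_i)$ to an inner set and to be the identity on $\cA_i$ and, for $i\ge2$, on $\Psi_{i-1}(\cB_{i-1})$. Then $\Psi_{i+1}=\Psi_i$ on $\cB_i$, and $\Psi_i^{-1}=\Psi_{i-1}^{-1}$ on $\cA_i$.

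It follows that $\Psi_i$ becomes stationary on every bounded set and defines a map $\Psi:\cB\to\cS$. Likewise, $\Psi_i^{-1}$ becomes stationary on every inner set and defines a map $\Phi:\cS\to\cB$. These maps are inverse to each other and satisfy Definition~\ref{def:removable}. Moreover, $\Phi$ is the identity on $\cA_1$, and both maps are causal if all $S_i$ are.
\end{proof}

Condition ii) does not ask for finitely many shifts, and it is often easy to verify.

\begin{cor}\label{cor:cases}
The constraints are removable in each of the following cases:
\begin{enumerate}
\item[a)] Assumption~\ref{ass} holds, and $\Omega$ is star-shaped with respect to the window of a constant sequence.
\item[b)] The system is flat around an equilibrium $(x_0,u_0)$, and $\cC=(x_0,u_0)+\sigma\cC_0$. Here $\cC_0$ is a bounded open convex neighborhood of $0$, and $\sigma>0$ is sufficiently small.
\item[c)] Assumption~\ref{ass} holds, $\cC=\R^n\times\cU$ with an open convex set $\cU$, and $\partial_xf$ has norm at most $\lambda<1$ on $\cC$ for some induced matrix norm.
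\end{enumerate}
\end{cor}

\begin{proof}
a) Let $v^*$ be the constant sequence, and take $V=-c(v-v^*)$ with large $c$. The segments from the window of $v^*$ to the points of $K\Subset\Omega$ form a compact subset of $\Omega$. So $\cS$ is shrinkable.

b) Place the equilibrium and its flat output at the origin, and let $p$ be the Minkowski functional of $\cC_0$. The flat output is locally Lipschitz. Hence there is a constant $D$ such that, for all small $\sigma$, every admissible trajectory has $\|v\|<D\sigma$. For small $\sigma$, Assumption~\ref{ass} therefore holds with
\[
\Omega=\{a:|a|<D\sigma,\ p(F(a))<\sigma\}.
\]
Since $F$ is smooth and $F(0)=0$, we have $|F(sa)-sF(a)|\le C(1-s)|a|^2$ for small $a$ and $0\le s\le1$. For $a\in\Omega$ this gives
\[
p(F(sa))\le s\,p(F(a))+C'(1-s)\sigma^2,
\]
with $C'$ independent of $\sigma$. If $C'\sigma<1$, the right-hand side is less than $\sigma$, and a) applies.

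c) We may assume $\lambda>0$. By the contraction principle, every input sequence with values in a compact convex subset of $\cU$ has a unique bounded state sequence. On such a set of inputs, the state sequences are uniformly bounded and are Lipschitz functions of the input. The dependence is differentiable by the implicit function theorem. Fix $u^*\in\cU$ and deform the input by $u_t=u^*+\exp(-ct)(u-u^*)$. Starting from $\cS(K)$, the corresponding trajectories stay in a common compact subset of $\cC$. For large $c$ they end uniformly close to the equilibrium with input $u^*$. The velocity of this deformation is
\[
\Delta u=-c(u-u^*),\qquad \Delta x=\sum_{i\ge1}(\partial_xf)_{[-1]}\cdots(\partial_xf)_{[-i+1]}\,(\partial_uf)_{[-i]}\,\Delta u_{[-i]}.
\]
As a function of $v\in\cS(K)$, the $i$-th term is continuous in the product topology, has size $O(\lambda^i)$, and has a Lipschitz constant $O(i\lambda^i)$. Applying the derivative of the flat output to $(\Delta x,\Delta u)$ thus gives a deformation field, and $\cS$ is shrinkable.
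\end{proof}

With auxiliary inputs, the criterion becomes purely topological. This parallels the stable equivalence of manifolds studied by \citet{Maz61}.

\begin{cor}\label{cor:stable}
Add $m$ unconstrained inputs $\tilde v$ which do not act on the plant. The constraints of the extended system are removable if and only if there is a constant sequence $v^*\in\cS$ with the following property. For every $K\Subset\Omega$ there is a homotopy $H:[0,1]\times\cS(K)\to\cS$ from the inclusion to the constant map $v^*$ which is continuous in the product topology and commutes with the shift.
\end{cor}

\begin{proof}
For the extended system, $\cS$ is replaced by $\cS\times\cB$. If $\Phi$ removes its constraints, the first component of $\Phi^{-1}((1-t)\Phi(v,0))$ is such a homotopy.

Conversely, let $v^*=0$. We shrink $\cS(K)\times\cB_M$ into $\cB_\rho\times\cB_\rho$. Choose $\mu>0$ with $K_\mu\subset\Omega$, and a homotopy $H$ for $K_\mu$. Its image is compact and shift-invariant, so it lies in some $\cS(K')$ with $K'\Subset\Omega$. Choose $0<\theta\le\min(\mu,\rho/3)$ with $K'_{3\theta}\subset\Omega$. Let $W_t$ be a polynomial family within $\theta$ of $H_t$, as in Lemma~\ref{lem:SW}. For large $c$, let $(v,\tilde v)$ follow the three fields
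\[
(0,\,c(v-\tilde v)),\qquad(\partial_tW_t(\tilde v),\,0),\qquad(0,\,-c\tilde v)
\]
one after the other, each for $t\in[0,1]$.

After the first stage we have $\|\tilde v-v\|\le\theta$, and hence $\tilde v\in\cS(K_\mu)$. During the second stage, $v_t=v+W_t(\tilde v)-W_0(\tilde v)$ is within $3\theta$ of $H_t(\tilde v)$. It therefore stays in $\cS(K'_{3\theta})$ and ends in $\cB_\rho$. The third stage brings $\tilde v$ into $\cB_\rho$. A reparameterization of $t$ with zero speed at the junctions combines the stages into one deformation field, and Theorem~\ref{thm:general} applies.
\end{proof}

\begin{rem}
The corollary fails without auxiliary inputs. Take $x^+=u$ with $u$ restricted to the manifold of \citet{Whi35}, a contractible open subset of $\R^3$ which is not homeomorphic to $\R^3$. A contraction of this set, applied at every time step, gives the homotopies. But a removal would restrict to a homeomorphism between the sets of constant sequences.
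\end{rem}

\subsection{Convex constraints}

For a feedback we want causal transformations. The preceding construction does not provide them, since the cutoff \eqref{eq:cutoff} looks ahead. For convex constraints we now give another construction, which also controls the range.

A \emph{gauge} is a convex, positively homogeneous function $g:(\R^m)^{r+1}\to\R$ which is positive outside the origin. It has a Lipschitz constant $\Lambda$, and $|a|\le Dg(a)$ for some constant $D$. We write
\[
g_k(v)=g(v_{[-r,0]}(k)),\qquad\bar g(v)=\sup_kg_k(v),\qquad\cS_\ell=\{v:\bar g(v)\le\ell\}.
\]
With $M=\Lambda(D+1)>1$ we have $\cS_1\subset\cB_D$ and $\cB_{D+1}\subset\cS_M\subset\cB_{DM}$. If $\Omega$ is bounded and convex and contains $0$, then $\Omega=\{g<1\}$ for a gauge $g$, and $\cS_{1-\varepsilon}$ consists of the sequences with relative margin $\varepsilon$.

In line with \citet{Bla94}, we call $g$ \emph{contractive} if there is $\lambda_0\in(0,1)$ such that every window $(a_0,\ldots,a_r)$ has a continuation $a_{r+1}$ with
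\[
g(a_1,\ldots,a_{r+1})\le\lambda_0\,g(a_0,\ldots,a_r).
\]

We first construct a direction which decreases the largest values of $g_k$. A sequence of weights $\chi\in[0,1]^\Z$ marks the times at which a decrease is wanted.

\begin{lem}\label{lem:repair}
For every gauge there are constants $c\in(0,1/2]$ and $h_0>0$, and a continuous block map $Z(v,\chi)$ with $Z(v,0)=0$, such that
\begin{equation}\label{eq:repair}
g_k(v+hZ(v,\chi))\le g_k(v)-ch
\end{equation}
whenever $1/2\le\bar g(v)\le M$, $g_k(v)\ge\bar g(v)-c$, $\chi(k)=1$ and $0<h\le h_0$. If $g$ is contractive, $Z$ can be chosen causal.
\end{lem}

\begin{proof}
For a general gauge, take $c=1/8$, $h_0=1$, a positive integer $N\ge4\Lambda rDM$, and
\[
Z(v,\chi)(k)=-v(k)\max_j\chi(j)\bigl(1-|k-j|/N\bigr)_+.
\]
If $\chi(k)=1$, the windows of $v+hZ$ and $(1-h)v$ at time $k$ differ by at most $hrDM/N$. Hence $g_k(v+hZ)\le(1-h)g_k(v)+h/4$. Since $g_k(v)\ge3/8$, this gives \eqref{eq:repair}.

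Now let $g$ be contractive. Fix $\lambda\in(\lambda_0,1)$ and put $c=(1-\lambda)/8$. There is a continuous function $\pi$ with
\[
g(a_1,\ldots,a_r,\pi(a))<\lambda\max(g(a),1/2)\qquad\text{for all }a=(a_0,\ldots,a_r).
\]
Indeed, a constant function has this property near any given $a$, and by convexity such functions can be combined with a partition of unity.

For $j\in\Z$, let $v^{(j)}$ be the sequence which agrees with $v$ before time $j$ and continues by
\[
v^{(j)}(k)=\pi\bigl(v^{(j)}_{[-r,0]}(k-1)\bigr),\qquad k\ge j.
\]
If $1/2\le\bar g(v)\le M$, induction gives $g_k(v^{(j)})\le\lambda\bar g(v)$ for all $k\ge j$. In particular, $\|v^{(j)}-v\|\le2DM$. We fade this correction out over $N$ steps. With $\nu(i)=\min(1,(1-i/N)_+)$, put
\[
\xi^{(j)}(k)=\nu(k-j)\bigl(v^{(j)}(k)-v(k)\bigr),\qquad Z(v,\chi)=\sum_j\chi(j)\xi^{(j)}.
\]
Only the indices $k-N<j\le k$ contribute at time $k$. So $Z$ is a continuous causal block map.

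Assume the conditions listed after \eqref{eq:repair}, and let $\Delta_j=g_k(v+\xi^{(j)})-g_k(v)$. This number is zero unless $0\le k-j<N+r$. For these $j$, put $s=\nu(k-j)$. The window of $v+\xi^{(j)}$ at time $k$ differs from that of $(1-s)v+sv^{(j)}$ by at most $2rDM/N$. With $E=2\Lambda rDM$, convexity yields
\[
\Delta_j\le\nu(k-j)\bigl(\lambda\bar g(v)-g_k(v)\bigr)+E/N\le-2c\,\nu(k-j)+E/N.
\]
Thus $\Delta_k\le-2c+E/N$. Furthermore, $\Delta_j>0$ requires $k-j>N-E/(2c)$, which leaves at most $r+E/(2c)$ indices. Since $\chi(k)=1$, we obtain
\[
\sum_j\chi(j)\Delta_j\le-2c+\Bigl(1+r+\frac E{2c}\Bigr)\frac EN\le-c,
\]
once $N$ is large enough in terms of $c$, $r$ and $E$. For $h\le h_0=1/(N+r)$, the window of $v+hZ$ at time $k$ is a convex combination of the window of $v$ and those of the $N+r$ relevant sequences $v+\xi^{(j)}$, the latter with weights $h\chi(j)$. Convexity now gives \eqref{eq:repair}.
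\end{proof}

\begin{thm}\label{thm:log}
For every gauge $g$ there is a constant $C$ with the following property. For every $0<\varepsilon\le1/2$ and every bounded set $\cW\subset\cB$, there is a flat transformation $S$ of range at most $C\log(1/\varepsilon)$ which is the identity on $\cS_{1-\varepsilon}$ and maps $\cW$ into $\cS_{1-\varepsilon/2}$. If $g$ is contractive, $S$ can be chosen causal.
\end{thm}

\begin{proof}
Put $\ell=1-\varepsilon$. We claim that there are $\gamma\in(0,1)$ and $L_0$, depending only on $g$, such that for every $0<\delta\le M-\ell$ some flat transformation $T$ of range $L_0$ satisfies
\begin{equation}\label{eq:step}
T=\mathrm{id}\ \text{ on }\cS_\ell,\qquad T(\cS_{\ell+\delta})\subset\cS_{\ell+(1-\gamma)\delta},
\end{equation}
and that $T$ is causal in the contractive case. The theorem follows from this claim. A pointwise transformation which is the identity on $\cB_D$ first maps $\cW$ into $\cB_{D+1}\subset\cS_M$. Then $\lceil\gamma^{-1}\log(2M/\varepsilon)\rceil$ steps \eqref{eq:step} reduce $\delta$ from $M-\ell$ to at most $\varepsilon/2$.

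To prove the claim, take $Z$, $c$ and $h_0$ from Lemma~\ref{lem:repair}. By truncation we may assume that $Z$ is bounded by a constant $b>0$, without changing it for $\|v\|\le DM+1$. Define
\[
\chi_v(k)=\min\Bigl(1,\bigl(4(g_k(v)-\ell)/\delta-1\bigr)_+\Bigr).
\]
This weight is $0$ if $g_k(v)\le\ell+\delta/4$ and $1$ if $g_k(v)\ge\ell+\delta/2$. We apply Lemma~\ref{lem:stair} with
\[
U(v)=hZ(v,\chi_v),\qquad\eta=\sigma\delta,\qquad h=\tau\delta,
\]
where the constants $\sigma,\tau\in(0,1)$ are chosen independently of $\ell$ and $\delta$ as follows.

If $\|v'-v\|\le2\eta$, then $\|v'-v\|\le2\sigma M$ and $\|\chi_{v'}-\chi_v\|\le8\Lambda\sigma$. By the uniform continuity of $Z$ on bounded sets, we can fix $\sigma\le1/(12\Lambda)$ such that
\[
\|Z(v',\chi_{v'})-Z(v,\chi_v)\|\le c/(4\Lambda)\qquad\text{for }v\in\cB_{DM},\ \|v'-v\|\le2\eta.
\]
Then we fix $\tau$ with
\[
\tau M\le h_0,\qquad10\tau b\le\sigma,\qquad5\tau b^2/\sigma\le c/(4\Lambda),\qquad\tau(2\Lambda b+c/2)\le c/M.
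\]
The range of the resulting transformation $T$ depends only on $g$, and $T$ is causal if $Z$ is. On $\cB_{DM}$ it satisfies
\begin{equation}\label{eq:steperror}
\|T(v)-v-hZ(v,\chi_v)\|\le ch/(2\Lambda).
\end{equation}

If $v\in\cS_\ell$ and $\|v'-v\|\le3\eta$, then $\bar g(v')\le\ell+\delta/4$, and so $U(v')=0$. By Lemma~\ref{lem:stair}~iii), $T$ is the identity on $\cS_\ell$.

Finally, let $v\in\cS_{\ell+\delta}$ and $k\in\Z$. Note that $c\delta/M\le\min(c,\delta/2)$. If $g_k(v)\ge\ell+\delta-c\delta/M$, then all conditions of Lemma~\ref{lem:repair} hold with $\chi=\chi_v$. In this case \eqref{eq:repair} and \eqref{eq:steperror} give $g_k(T(v))\le\ell+\delta-ch/2$. Otherwise, Lemma~\ref{lem:stair}~i) gives
\[
g_k(T(v))\le\ell+\delta-c\delta/M+2\Lambda bh\le\ell+\delta-ch/2.
\]
Thus \eqref{eq:step} holds with $\gamma=c\tau/2$.
\end{proof}

\begin{rem}
If $\Omega=\{g<1\}$, a single removal $\Phi$ attains this order for all margins at once. In \eqref{eq:telescope}, take $\varepsilon_i=2^{-2^i}$ and $\cA_i=\cS_{1-\varepsilon_i}$, and obtain $S_i$ from Theorem~\ref{thm:log} with $\varepsilon_i$. This is allowed because $\cS_{1-\varepsilon_{i-1}/2}\subset\cA_i$. The range of $\Psi_i$ is at most $2C\log(1/\varepsilon_i)$. For $0<\varepsilon\le1/2$, the first $i\ge1$ with $\varepsilon_i\le\varepsilon$ satisfies $\varepsilon_i\ge\varepsilon^2$. Hence $\Phi$ agrees on $\cS_{1-\varepsilon}$ with a flat transformation of range at most $4C\log(1/\varepsilon)$.
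\end{rem}

\begin{example}\label{exa:lower}
The logarithmic order is optimal. The set $\Omega$ of Example~\ref{exa:intro} has the gauge
\[
g(a_0,a_1)=\max\bigl(|a_1|/2,\ |a_1-a_0/2|\bigr),
\]
which is contractive with $a_2=a_1/2$. The constant sequences $\pm2(1-\varepsilon)$ belong to $\cS_{1-\varepsilon}$. Suppose that a block map of range $L$ sends a ball $\cB_{M'}$ to admissible sequences, and sends $w^\pm\in\cB_{M'}$ to these two constant sequences. Apply it to the sequence which equals $w^-$ for $k<0$ and $w^+$ for $k\ge0$. The result satisfies $v(-L-1)=-2(1-\varepsilon)$ and $v(L)=2(1-\varepsilon)$. The constraint $u<1$ means that $2-v(k+1)>(2-v(k))/2$. Hence $2\varepsilon>2^{-2L-1}(4-2\varepsilon)$, and
\[
2L+1>\log_2(1/\varepsilon).
\]
In particular, the ranges in Definition~\ref{def:removable} cannot be bounded uniformly for this system.
\end{example}

If no bound on the range is required, causality needs neither contractivity nor boundedness.

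\begin{thm}\label{thm:convex}
If Assumption~\ref{ass} holds with a convex set $\Omega$, then statement iii) of Theorem~\ref{thm:general} holds with causal transformations, and the constraints are causally removable. In particular, this is true for every controllable linear system with an open convex constraint set which admits a strictly admissible trajectory.
\end{thm}

\begin{proof}
Take some $v\in\cS(K)$ with $K\Subset\Omega$. The averages $N^{-1}\sum_{k=1}^Nv_{[-r,0]}(k)$ lie in the convex hull of $K$, which is a compact subset of $\Omega$. Their $r+1$ entries differ by $O(1/N)$. So $\Omega$ contains the window of a constant sequence, and after a translation this window is $0$.

Now let $K\Subset\Omega$ be arbitrary. Choose a convex set $\hat K\Subset\Omega$ whose interior contains $K$ and $0$, and let $g$ be the gauge with $\hat K=\{g\le1\}$. Then $g\le\ell$ on $K$ for some $\ell<1$. For $\lambda\in(0,1)$, define
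\[
\Gamma(a)=\inf\Bigl\{\sup_{k\ge0}\lambda^{-k}g_k(v)\ :\ v_{[-r,0]}(0)=a\Bigr\}.
\]
This function is finite, since $a$ can be continued by zeros. It is convex and positively homogeneous, and $\Gamma\ge g$. So it is a gauge. If a sequence $v$ attains the infimum up to a factor $1+\theta$, its window at time $1$ has $\Gamma$-value at most $\lambda(1+\theta)\Gamma(a)$. Taking $\theta$ with $\lambda(1+\theta)<1$ shows that $\Gamma$ is contractive.

For $v\in\cS(K)$, consider the continuation $v'(k)=\lambda^{k_+}v(k)$. For $k\ge0$, the windows of $v'$ and $\lambda^kv$ at time $k$ differ by at most $\lambda^k(\lambda^{-r}-1)D\ell$. Therefore
\[
\Gamma(v_{[-r,0]}(0))\le\ell\bigl(1+\Lambda D(\lambda^{-r}-1)\bigr).
\]
For $\lambda$ close to $1$, the right-hand side is at most $1-\varepsilon$ for some $0<\varepsilon\le1/2$. By shift-invariance, the same bound holds for all windows of $v$. Theorem~\ref{thm:log}, applied to $\Gamma$, gives a causal flat transformation which is the identity on $\cS(K)$. Since $\Gamma\ge g$, it maps a prescribed bounded set into $\cS(\hat K)$. Theorem~\ref{thm:general} completes the proof.
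\end{proof}

\begin{rem}\label{rem:continuous}
There is no such result in continuous time. Suppose that $\dot x=f(x,u)$ with $f$ bounded on $\cC$, and that a parameterization $(x,u)=F(w,\dot w,\ldots,w^{(L)})$ maps every smooth compactly supported function $w$ to an admissible trajectory. Any two values of $(w,\ldots,w^{(L)})$ can be joined in an arbitrarily short time. As $\dot x$ is bounded, they give the same state. So only one state is parameterized.
\end{rem}

\section{Tracking control design}\label{sec:tracking}

We start from the standard linearizing feedback with the input $v=y_{[R]}$ and a controller state $z$, see \citet{DKS22} or \citet{KDGS24}. We assume that it is valid along all admissible trajectories, so that $(x,z)$ and $y_{[0,R-1]}=v_{[-R,-1]}$ are smooth functions of each other. For controllable linear systems this holds globally, and $z$ is empty. Older values of $v$ are obtained by storing past values.

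Let $\Omega$ be convex. We fix a set $K\Subset\Omega$, which specifies the trajectories that the closed loop must retain. Choose $M'$ with $\cS(K)\subset\cB_{M'}$, and a diffeomorphism $\Pi:\R\to(-M'-1,M'+1)$ which is the identity on $[-M',M']$. We apply $\Pi$ componentwise. Theorem~\ref{thm:convex} provides a causal flat transformation $S$, of some range $L$, which is the identity on $\cS(K)$ and maps $\cB_{M'+1}$ to an inner set. Thus
\begin{equation}\label{eq:Sigma}
\Sigma=S\circ\Pi
\end{equation}
maps all sequences, bounded or not, injectively into an inner set, and it is the identity on $\cS(K)$.

Let $\psi$ and $\phi$ be the functions of $L+1$ consecutive values which define $S$ and $S^{-1}$. With $N=\max(2L,L+r)$ and $\xi=v_{[-N,-1]}$, consider the feedback
\begin{equation}\label{eq:feedback}
v=\alpha(\xi,w)=\psi\bigl(\phi(v_{[-2L,-L]}),\ldots,\phi(v_{[-L-1,-1]}),\Pi(w)\bigr)
\end{equation}
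and the output
\begin{equation}\label{eq:newoutput}
\bar y=\bigl(\Pi^{-1}(S^{-1}(v))\bigr)_{[-R]}.
\end{equation}
Up to a backward-shift, $\bar y$ is a flat output with a fixed number of shifts, and $\bar y_{[0,R-1]}$ is a function of $\xi$. Let $\cD$ be the set of all segments $v_{[-N,-1]}(0)$ of sequences $v$ in the image of $\Sigma$.

\begin{thm}\label{thm:feedback}
Let Assumption~\ref{ass} hold with a convex set $\Omega$, and let the standard linearizing feedback be valid along all admissible trajectories. The set $\cD$ is open and contains all segments of length $N$ of sequences in $\cS(K)$. For every $\xi(0)\in\cD$ and arbitrary inputs $w(0),w(1),\ldots\in\R^m$, the closed loop with the feedback \eqref{eq:feedback} has the following properties for all $k\ge0$:
\begin{enumerate}
\item[i)] $\xi(k)\in\cD$, and $(x(k),u(k))$ lies in a fixed compact subset of $\cC$.
\item[ii)] The input-output behaviour is $\bar y_{[R]}=w$.
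\end{enumerate}
If $\Omega=\{g<1\}$ for a contractive gauge and $K=\{g\le1-\varepsilon\}$ with $0<\varepsilon\le1/2$, then $N=O(\log(1/\varepsilon))$ can be achieved.
\end{thm}

\begin{proof}
The set $\cD$ contains the stated segments because $\Sigma$ is the identity on $\cS(K)$. For fixed values $w(k)$ with $k<-N$, the map $w_{[-N,-1]}(0)\mapsto\Sigma(w)_{[-N,-1]}(0)$ is well defined and continuous. It is injective because $S^{-1}$ is causal. By invariance of domain its image is open, and $\cD$ is the union of these images.

Let $\xi(0)$ be the segment of $\Sigma(w')$, and extend the given input by $w(k)=w'(k)$ for $k<0$. By causality, $\Sigma(w)$ has the same segment $\xi(0)$. It also satisfies the recursion \eqref{eq:feedback}, since $S^{-1}(\Sigma(w))=\Pi(w)$. Hence the closed loop produces $v(k)=\Sigma(w)(k)$ for all $k\ge0$. The image of $\Sigma$ is inner and shift-invariant, which proves i). Substituting $v=\Sigma(w)$ into \eqref{eq:newoutput} proves ii). For the last statement, take $S$ from Theorem~\ref{thm:log}.
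\end{proof}

The stored part of $\xi(0)$ need not be a true past of the plant. Any values with $\xi(0)\in\cD$ will do. In particular, the closed loop can be started in every state that lies on a trajectory from $\cS(K)$.

The design for the linear system $\bar y_{[R]}=w$ can now ignore the constraints. For a reference $y^d$ and the error $e=\bar y-y^d$, the control law
\begin{equation}\label{eq:law}
w^j=y^{j,d}_{[r^j]}-\sum_{\beta=0}^{r^j-1}a^{j,\beta}e^j_{[\beta]},\qquad j=1,\ldots,m,
\end{equation}
depends only on $\xi$ and $y^d_{[0,R]}$.

\begin{cor}\label{cor:tracking}
In the situation of Theorem~\ref{thm:feedback}, the law \eqref{eq:law} meets the constraints for every $\xi(0)\in\cD$, every reference and all real coefficients $a^{j,\beta}$. The error obeys
\begin{equation}\label{eq:error}
e^j_{[r^j]}+\sum_{\beta=0}^{r^j-1}a^{j,\beta}e^j_{[\beta]}=0,\qquad j=1,\ldots,m.
\end{equation}
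If $y^d_{[R]}\in\cS(K)$ and \eqref{eq:error} is asymptotically stable, then $(x,u)$ converges exponentially to the reference trajectory $F(y^d_{[0,R]})$ of the original flat output. If moreover all $a^{j,\beta}$ vanish, the two trajectories coincide for $k\ge L+r$.
\end{cor}

\begin{proof}
The first two statements follow from Theorem~\ref{thm:feedback}. Let $v^d=y^d_{[R]}\in\cS(K)$, so that $\Sigma(v^d)=v^d$. If \eqref{eq:error} is asymptotically stable, then $w-v^d=e_{[R]}$ decays exponentially. The function defining $\Sigma$ and the map $F$ are Lipschitz on compact sets. Hence $v-v^d$ and the error in $(x,u)$ also decay exponentially. For zero coefficients we have $w(k)=v^d(k)$ for $k\ge0$, and so $v(k)=v^d(k)$ for $k\ge L$. The last claim follows from \eqref{eq:param}.
\end{proof}

A dead-beat design is thus compatible with bounded inputs. The time which the plant needs to move is spent in the $L$ backward-shifts that relate $y$ to $\bar y$.

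\begin{rem}\label{rem:noncausal}
For removable constraints which are not convex, Theorem~\ref{thm:general} still provides a map \eqref{eq:Sigma}, but it may be noncausal. Then $v=\Sigma(w)$ is a causal function of $\tilde w=w_{[L]}$. Storing $2L$ past values of $\tilde w$ gives a dynamic feedback with $\bar y_{[R+L]}=\tilde w$. It meets the constraints for arbitrary $\tilde w$, provided that $(x,z)$ and the stored values are initialized from one common sequence $w$.
\end{rem}

\section{Examples}\label{sec:examples}

We verify the assumptions for discretized mechanical systems with the sampling time $T_s>0$.

\subsection{Double integrator}

The exact discretization of the double integrator is
\[
x^{1,+}=x^1+T_sx^2+\tfrac12T_s^2u,\qquad x^{2,+}=x^2+T_su.
\]
The flat output $y=x^1-T_sx^2/2$ has $R=2$, and
\[
x^1=\frac{v_{[-2]}+v_{[-1]}}2,\qquad x^2=\frac{v_{[-1]}-v_{[-2]}}{T_s},\qquad u=\frac{v-2v_{[-1]}+v_{[-2]}}{T_s^2}.
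\]
We impose $|x^1|<b_1$, $|x^2|<b_2$ and $|u|<b_3$ with arbitrary positive bounds. These are six inequalities for a single input, and $\Omega$ is an open parallelepiped in $\R^3$.

By Theorem~\ref{thm:convex}, the constraints are causally removable. For every $0<\varepsilon\le1/2$, Corollary~\ref{cor:tracking} gives a smooth controller with finite memory and second-order linear error dynamics with arbitrary eigenvalues. From $\cD$ it never violates a bound. With stable eigenvalues it tracks every trajectory which uses at most the fraction $1-\varepsilon$ of each bound. For motion planning, where causality is not needed, $O(\log(1/\varepsilon))$ shifts suffice by Theorem~\ref{thm:log}.

\subsection{Planar multirotor and 3DOF helicopter}

Consider a planar multirotor with position $(q^1,q^2)$, tilt angle $q^3$, normalized thrust $u^1$ and gravitational acceleration $g_0$. Its Euler discretization is
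\begin{align*}
q^{i,+}&=q^i+T_s\omega^i,\quad i=1,2,3, & \omega^{1,+}&=\omega^1+T_su^1\sin(q^3),\\
\omega^{2,+}&=\omega^2+T_s(u^1\cos(q^3)-g_0), & \omega^{3,+}&=\omega^3+T_su^2.
\end{align*}
We restrict the position to a nonempty open convex region and the velocity $(\omega^1,\omega^2)$ to an open disk around $0$. We also require $|q^3|<q_{\max}<\pi/2$ and $0<u^1<u_{\max}$, where $u_{\max}>g_0$.

With $y=(q^1,q^2)$, the thrust vector is
\[
p=u^1(\sin(q^3),\cos(q^3))=T_s^{-2}(y_{[2]}-2y_{[1]}+y)+(0,g_0).
\]
The constraints on $q^3$ and $u^1$ say that $p$ lies in an open convex circular sector. On this sector, $u^1$ and $q^3$ are smooth polar coordinates of $p$, and $\omega^3$ and $u^2$ are difference quotients of $q^3$. So $y$ is a flat output with $R=(4,4)$. Assumption~\ref{ass} holds with the convex set $\Omega$ that imposes the constraints on the position, the velocity, and $p$, $p_{[1]}$, $p_{[2]}$. Hovering is strictly admissible, and the standard feedback with $z=(u^1,u^1_{[1]})$ is valid along all admissible trajectories. Theorem~\ref{thm:convex} and Corollary~\ref{cor:tracking} therefore apply to this nonlinear system with no smallness condition.

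A bound on $u^2$ is in general not convex in $y$. The same problem arises for the input bounds of the discretized 3DOF helicopter of \citet{KDGS24}. Both systems are flat around hovering with nonzero thrust, for the helicopter at a nonvertical elevation. By Corollary~\ref{cor:cases}~b), a box of any fixed shape for all six states and both inputs is removable once it is scaled down sufficiently around this equilibrium. Remark~\ref{rem:noncausal} gives the corresponding feedback.

\section{Conclusion}

For a flat discrete-time system, state and input constraints can in many cases be absorbed into the flat output. Under Assumption~\ref{ass}, this is possible exactly when the strictly admissible trajectories can be shrunk to an equilibrium. If the constraints are convex in the flat coordinates, it is always possible and can be done causally. The resulting new input is free in the literal sense: all its sequences can be realized without violating a constraint. For bounded convex sets, the optimal worst-case number of shifts is logarithmic in the reciprocal margin.

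Several questions remain open. The logarithmic bound for causal transformations was proved only for contractive gauges. The error dynamics has the order $\#R$, and we have not combined the construction with the order reduction of \citet{KDGS24}. Finally, the constants in our proofs are large, and we have not estimated the derivatives of the transformations. Constructions with a moderate sensitivity to measurement noise would be the next step towards an implementation.

\appendix

\section{Supplements}

The following lemma is a parameter-dependent form of the approximation argument of \citet{BC85} for operators with fading memory.

\begin{lem}\label{lem:SW}
Let $K$ be compact, and let $H:[0,1]\times\cS(K)\to(\R^m)^\Z$ be continuous in the product topology and commute with the shift. For every $\theta>0$ there are an integer $L$ and a polynomial map $\tau$ such that $W_t(v)(k)=\tau(t,v_{[-L,L]}(k))$ satisfies $\|H(t,v)-W_t(v)\|\le\theta$ on $[0,1]\times\cS(K)$. In particular, $H$ is bounded and uniformly continuous with respect to $\|\cdot\|$.
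\end{lem}

\begin{proof}
The space $[0,1]\times\cS(K)$ is compact in the product topology. The polynomials in $t$ and finitely many entries of $v$ form an algebra which contains the constants and separates points. By the Stone--Weierstrass theorem, they approximate every component of $H(t,v)(0)$ within $\theta$. Since $H$ and $W_t$ commute with the shift and $\cS(K)$ is shift-invariant, the same bound holds at every time $k$. Finally, each map $(t,v)\mapsto W_t(v)$ is bounded and uniformly continuous on $[0,1]\times\cS(K)$ with respect to $\|\cdot\|$, and both properties pass to uniform limits.
\end{proof}

\end{document}
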